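# On the Complexity of Procrastination: Exactly Optimal EV Charging under Net Energy Metering Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the cost of computing optimal decisions for a prosumer who charges one electric vehicle (EV) from independent stochastic renewables, in the net energy metering model of Jeon, Tong, and Zhao. Under a flat tariff and without flexible loads, the EV alone and the battery alone each have a closed-form optimal policy. We show that, for the two together, deciding whether to idle is PSPACE-complete when the accuracy is written in binary. This holds for every fixed lossy battery, charger, and flat tariff that obeys the model's price ordering, with time-varying two-point renewable distributions. Polynomial-size controllers of such accuracy exist if and only if PSPACE ⊆ P/poly, however much offline computation is allowed. Recognizing when the myopic storage decision is optimal is also PSPACE-hard. Without a battery, the off-peak procrastination threshold is PSPACE-hard to compute to high precision once one flexible load has a time-varying linear-quadratic utility. The losses in our instances are exponentially small, and a loss of at most $\epsilon$ is achievable in time polynomial in the input length and $1/\epsilon$.

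**Index Terms**—EV charging, energy storage, net energy metering, stochastic dynamic programming, computational complexity

## I. Introduction

We consider a household that schedules EV charging, flexible consumption, and a battery against random rooftop generation under a net energy metering (NEM) tariff. Jeon, Tong, and Zhao [1] formulated this problem as a stochastic dynamic program (DP).

Without a battery, they showed that a procrastination threshold policy is optimal, and they described its thresholds as easy to compute offline. With a battery, they noted that the thresholds are no longer easy to obtain. They proposed a myopic policy instead and proved it optimal when the state of charge (SoC) limits do not bind.

It is natural to hope for more. The DP is convex and has only two endogenous state variables. Under a flat tariff without flexible loads, each device alone follows a simple rule that needs no forecast. One might therefore look for exact thresholds with a finite battery, or for an exact test of when the myopic decision is right. We show that neither can be obtained efficiently, under standard complexity assumptions.

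### A. Related works

The procrastination structure was developed in [1], [2], extended to Markovian supply in [3], and carried to energy communities in [5]. The myopic storage rule comes from [4]. For the EV alone under a flat tariff, it is optimal to use all available renewables and buy only when the deadline forces it [3, Prop. 1]. For the battery alone, it is optimal to keep net consumption as close to zero as possible [6], [4, Sec. IV-A]. We know of no complexity lower bound in this line of work.

The closest lower bounds are #P-hardness results. Halman *et al.* [7] proved one for single-item inventory control. Halman, Nannicini, and Orlin [8] proved one for a household with storage and renewables when buying and selling prices differ. Buchheim [10] recently treated two-stage linear programs with a small second stage.

Dyer and Stougie [9] obtained PSPACE-hardness for multistage programs whose distributions depend on earlier decisions, which the household model does not allow. NP-hardness is known for deterministic charging of many vehicles [11]. On the positive side, convex DPs of small dimension admit approximation schemes [12], [13].

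We borrow three ideas. Our reductions start from subset-sum games [14], [15]. The principle that parallel operations on exponentially long vectors capture PSPACE is due to Pratt and Stockmeyer [16]. Ruling out preprocessing by one instance that serves all formulas of a given size follows [17], and was applied to factored Markov decision processes in [18]. What is new here is that the household's own energy flows carry out these operations.

### B. Summary of results and contributions

We make three contributions. First, without a battery, computing the off-peak procrastination threshold to high precision is PSPACE-hard for one load with a time-varying linear-quadratic utility (Theorem 1). With piecewise linear utilities, a #P oracle suffices (Proposition 1).

Second, with a lossy battery, the high-precision decision problem is PSPACE-complete under a flat tariff and with no flexible load (Theorem 2). Prices and hardware are arbitrary constants. The reduction chooses only the horizon, the renewable distributions, and the initial state.

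Third, in the same setting, the optimal decision boundary can have exponentially many pieces. It has no polynomial-size circuit at high precision unless PSPACE ⊆ P/poly (Theorem 3). Testing the myopic storage decision for optimality is PSPACE-hard (Theorem 4).

All of these are worst-case statements about long horizons and high accuracy. Section V shows what remains tractable.

We write $[x]^+=\max\{x,0\}$, $[x]^-=\max\{-x,0\}$, and $\mathbb 1_E$ for the indicator of $E$. A *fair* variable takes each of two values with probability $1/2$. All proofs are in the Appendix.

## II. Problem Formulation

### A. EV charging, consumption, and storage model

We use the model of [1], with intervals $t=0,\dots,T-1$.

*a) Renewables:* The $r_t$ are independent, and $r_t$ is observed before acting. Known uncontrollable loads are subtracted from it, so it may be negative.

*b) EV:* The remaining demand follows $y_{t+1}=y_t-v_t$, where $0\le v_t\le\min\{y_t,\bar v\}$. We take $y_0\le T\bar v$.

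*c) Consumption:* The flexible loads $0\preceq\mathbf d_t\preceq\bar{\mathbf d}$ have an additive concave utility $U_t$.

*d) Storage:* The operation $e_t\in[-\underline e,\bar e]$ gives $s_{t+1}=s_t+\eta_c[e_t]^+-[e_t]^-/\eta_d\in[0,B]$, where $\eta_c,\eta_d\in(0,1]$.

### B. NEM tariff model

The net consumption $z_t=v_t+\mathbf 1^T\mathbf d_t+e_t-r_t$ costs $P_t(z_t)=\max\{\pi_t^+z_t,\pi_t^-z_t\}$. With salvage value $\beta$ and penalty $\alpha$, the time-of-use (ToU) rates satisfy

$$0\le\pi^-_{\rm off}<\pi^-_{\rm on}<\eta_c\beta<\beta/\eta_d<\pi^+_{\rm off}<\pi^+_{\rm on}<\alpha. \tag{1}$$

This is the ordering of [1] with nonnegative sell rates. It forces $\eta_c\eta_d<1$. A tariff is *flat* if one of the two rate pairs applies throughout the horizon.

### C. Co-optimization and the decision problem

The prosumer maximizes

$$\mathbb E\Big[\sum_{t=0}^{T-1}\big(U_t(\mathbf d_t)-P_t(z_t)\big)+\beta s_T-\alpha y_T\Big].$$

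Let $\bar V_t(s,y)$ be the optimal value before $r_t$ is observed. The *loss* of a first action is the expected reward forgone by taking it and then continuing optimally.

A *household* fixes the rates, $\alpha$, $\beta$, and the device parameters as rational constants. Capacities and rate limits of the devices present are positive. An *instance* lists each interval's pricing period, utility, and finite distribution, with rational numbers in binary.

**Problem IDLE.** The input is an instance, a state $(s_0,y_0)$ with $r_0=0$, and a rational $\epsilon>0$ in binary. The loss of the action $v_0=e_0=0$, $\mathbf d_0=0$ is promised to be zero or greater than $\epsilon$. Decide which.

## III. Procrastination Thresholds (Co-optimization without Battery)

In the first off-peak period, the policy of [1, Thm. 1] buys energy for the EV only when $y_t$ exceeds a threshold $\tau_t$, defined by $-\pi^+_{\rm off}\in\partial\bar V_{t+1}(\tau_t)$.

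**Theorem 1** (Hardness of the procrastination threshold). *Fix a household with a ToU tariff satisfying (1), one flexible load, and no battery. Consider instances in which each $r_t$ takes at most two nonnegative values and each $U_t$ is a concave polynomial of degree at most two. On these instances, IDLE is PSPACE-complete, and computing $\tau_0$ to within an error given in binary is PSPACE-hard.*

The proof stores an exponentially long table in the marginal cost of remaining demand. A random renewable averages two shifted copies of the table. A quadratic load can then be made to compare every entry with a reference level at once. Averaging followed by comparison computes AND or OR.

The next result shows that curvature is needed, unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$.

**Proposition 1** (Piecewise linear utilities). *Without a battery, and with explicitly listed piecewise linear utilities, an exactly optimal policy can be run in polynomial time from a threshold table of polynomial size. The table is computable in polynomial time with a #P oracle.*

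## IV. Optimal Prosumer Decisions with a Battery

In this section, fix any household with a battery, a flat tariff satisfying (1), and no flexible load. One example is the hardware simulated in [1]: a 13.5 kWh, 3.2 kW battery with $\eta_c=\eta_d=0.95$, and a 3.6 kW charger.

**Theorem 2** (Hardness of co-optimization). *IDLE is PSPACE-complete for this household, even when each $r_t$ takes at most two values and is negative only in intervals where it is deterministic.*

The hard decision is whether to move stored energy into the EV. A run of about $m$ random intervals gives stored energy $2^m$ distinct marginal values. An optimal transfer merges this list with the EV's list of marginal costs, which performs exponentially many comparisons in one interval.

Hardness alone would leave room for thresholds that are costly to find but cheap to store and use. Call the household *compilable* if there is a polynomial $q$ with the following property. For every instance of length $I$ and every $L$, some Boolean circuit of size $q(I+L)$ maps each $L$-bit initial state to an action with loss at most $2^{-L}$. The time spent finding the circuit is unrestricted.

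**Theorem 3** (Limits of offline computation).

1. *There are instances with arbitrarily large $T$ in which the set of states $(s_0,y_0)$ where idling is optimal at $r_0=0$ meets one line in $2^{\Omega(T)}$ connected components.*
2. *The household is compilable if and only if* PSPACE ⊆ P/poly.

We now turn to the myopic policy of [1, Sec. IV]. Let $\Delta$ be the change in SoC. The policy maximizes

$$-P_t(z_t)+\beta\Delta+\bar V^M_{t+1}(s_t,y_t-v_t) \tag{2}$$

over feasible actions. Here $\bar V_t^M$ is the expected maximum of (2), with the same terminal reward as before. The continuation thus holds the SoC at $s_t$.

**Theorem 4** (Testing the myopic decision). *For this household, it is PSPACE-hard to decide whether the myopic storage operation at a given initial state is part of an optimal action.*

Nonbinding SoC limits are sufficient for myopic optimality [1, Thm. 3], and [1] observes that they are not necessary. By Theorem 4, no necessary and sufficient condition for optimality of this decision can be checked in polynomial time unless P = PSPACE.

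## V. Computation at Finite Accuracy

The upper bounds below are standard discretization arguments, in the spirit of [12]. We include them to show how far the lower bounds can go.

**Proposition 2** (Dependence on accuracy). *Fix a household, and let the utilities be linear-quadratic or piecewise linear.*

1. *One can find a first action with loss at most $\epsilon$, and estimate the loss of a given first action to within $\epsilon$, in time polynomial in the input length and $1/\epsilon$. Both tasks can also be done in space polynomial in the input length and $\log(1/\epsilon)$.*
2. *For the households of Section IV, the exponential time hypothesis rules out solving IDLE in time $\mathrm{poly}(\text{input length})\cdot\epsilon^{-o(1)}$.*

## VI. Conclusion

One EV and one lossy battery are easy to schedule separately under a flat tariff, but their exact joint schedule is PSPACE-hard. Unless PSPACE ⊆ P/poly, the thresholds of [1] have no compact, efficiently usable extension that is exactly optimal for a finite battery. This does not conflict with the good empirical performance of the myopic policy, since our gaps are exponentially small. Lossless batteries and identically distributed renewables are not covered by our proofs.

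## Appendix: Proofs

Membership in PSPACE follows from Proposition 2(1), so for Theorems 1 and 2 we prove only hardness. Instances are built backward in time by *prepending* intervals.

We repeatedly use the *merging rule* for convex functions $H$ and $C$. A point $v$ minimizes $H(v)+C(y-v)$ exactly when $\partial H(v)\cap\partial C(y-v)$ is nonempty, and this set is then the subdifferential of the minimum at $y$. Thus the slopes of the minimum are those of $H$ and $C$, merged in increasing order.

### A. Subset-sum games

A *game* is a list of moves $(Q_i,a_i,a_i')$, $i=1,\dots,n$, with $Q_i\in\{\exists,\forall\}$ and nonnegative integers $a_i,a_i'$. Move $n$ is played first. Let $\chi_0(k)=\mathbb 1_{k=0}$. Let $\chi_i(k)$ be the OR (for $\exists$) or the AND (for $\forall$) of $\chi_{i-1}(k-a_i)$ and $\chi_{i-1}(k-a_i')$.

Dummy moves $(\forall,0,0)$ change nothing, and we always make move 1 a dummy. Put $A=\sum_i\max\{a_i,a_i'\}$. Only targets $0\le K\le A$ need be considered.

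The following is the reduction of [14], [15], with the formula moved into the target as in [17].

**Lemma 1.** *For each $N$ there is a game $\Gamma_N$, constructible in time polynomial in $N$, with this property. From any formula $\forall x_1\exists x_2\cdots\Phi$ with $\Phi$ a 3-CNF on $N$ variables, one can compute in polynomial time a target $K$ such that $\chi_n(K)=1$ exactly when the formula is true. In particular, computing $\chi_n(K)$ is PSPACE-hard.*

*Proof.* Use one base-8 digit for each of the $(2N)^3$ possible clauses. The variables move first, in order and with their own quantifiers. The move of $x_j$ offers one number for each truth value. Its digit at a clause counts the literals of that clause made true by this value.

Next, each digit gets two existential moves, offering $\{0,1\}$ and $\{0,2\}$ in that digit. Digit sums are at most 6, so there are no carries. Let $K$ have digit 4 at the clauses of $\Phi$ and digit 3 elsewhere. A 3 can always be reached, and a 4 can be reached exactly when the clause is satisfied. ∎

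Set $\theta_1=L_1=-1$, and $\theta_i=L_{i-1}+2^{1-i}$ for $2\le i\le n+1$. Here $L_i=L_{i-1}$ if $Q_i=\exists$ and $L_i=\theta_i$ if $Q_i=\forall$. All $\theta_i$ lie in $[-1,0]$. Define

$$D_0(k)=-|k|,\qquad \bar D_i(k)=\tfrac12\big(D_{i-1}(k-a_i)+D_{i-1}(k-a_i')\big),$$

$$D_i=\min\{\bar D_i,\theta_i\}\ \text{ if }Q_i=\exists,\qquad D_i=\max\{\bar D_i,\theta_i\}\ \text{ if }Q_i=\forall.$$

**Lemma 2.** *$D_n(K)-\theta_{n+1}$ equals $2^{-n}$ if $\chi_n(K)=1$, and $-2^{-n}$ otherwise.*

*Proof.* We show that $D_i=L_i+2^{1-i}\chi_i$ for $i\ge1$. For $i=1$, we have $\max\{-|k|,-1\}=-1+\mathbb 1_{k=0}$. For $i\ge2$, $\bar D_i(k)=L_{i-1}+2^{1-i}j$, where $j\in\{0,1,2\}$ counts the true inputs. Finally, $\min\{j,1\}$ is their OR and $\max\{j,1\}-1$ is their AND. ∎

Both reductions use a power of two $M=2^m\ge4(A+n+1)$, the least one unless stated otherwise, and the radii

$$M_i=M/2-1-\sum_{j\le i}\big(\max\{a_j,a_j'\}+1\big).$$

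Note that $M_n\ge M/4>A$.

Let $\xi$ be uniform on $\{0,\dots,M-1\}$. It is a sum of $m$ independent fair variables on $\{0,2^j\}$. Let $\xi'\in\{0,M\}$ be independent of $\xi$, with $\Pr(\xi'=0)=(1+\delta)/2$. Direct counting gives, for integers $|k|\le M$ and $0\le x<1$,

$$\Pr(\xi+\xi'\le M-1+k+x)=\frac{1+\delta}2+\frac{k+\delta D_0(k)}{2M}. \tag{3}$$

### B. Proof of Theorem 1

Interval 0 is off-peak and all others are on-peak. We ignore $\bar v$ and $\bar d$ until the end. A normalized price $\lambda$ stands for $\pi_{\rm on}^-+\lambda(\pi_{\rm on}^+-\pi_{\rm on}^-)$.

Let $C=-\bar V_t$ be the cost of the intervals built so far. Let $f$ be its normalized right derivative, with $f(y)=0$ for $y<0$. We say that $f$ has *cap* $(p,Y)$ if $f\le p<1$ on $[0,Y)$ and $f=1$ on $[Y,\infty)$.

Prepending an interval replaces $C$ by $\mathbb E\min_{0\le v\le y}\{H(v)+C(y-v)\}$, where $H(v)=\min_{d\ge0}\{P(v+d-r)-U(d)\}$. We use three types of interval. In each, $H$ has slope 1 for $v>r$, and the effect on $f$ follows from the merging rule.

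- **Shift:** $U=0$, so $H$ has slope 0 on $[0,r]$. The new slope is $\mathbb Ef(y-r)$. A fair shift with larger value $r'$ turns cap $(p,Y)$ into $((1+p)/2,\,Y+r')$.
- **Plateau at $p$:** the marginal utility is $p$, so $H$ has slope $p$ on $[0,r]$. Suppose $f\le p$ before $Y$ and $f\ge p$ from $Y$ on. The new slope is $f(y)$ for $y<Y$ and $\mathbb E\max\{p,f(y-r)\}$ for $y\ge Y$.
- **Ramp $(c,p)$:** the marginal utility is $p-d/c$ and $r=cp$, so $H$ has slope $v/c$ on $[0,r]$. If $0<\lambda<p$ is a normalized subgradient of $C$ at $y-c\lambda$, the new slope at $y$ is $\lambda$. Cap $(p,Y)$ becomes $(p,Y+cp)$.

Put $\delta=(8M)^{-n-1}$, $\omega_i=2^{-i}\delta/(2M)$, and $\nu=2^{-2n-1}$.

**Invariant.** After round $i$, $f$ has a known cap $(p_i,Y)$ with $1-p_i=2(8M)^{-i-1}$. There are known numbers $o$, $b$, $\ell\ge1$, $\kappa>0$, and $0<\zeta\le1/2$ such that, for integers $|k|\le M_i$ and $|x|<\zeta$,

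$$0<f(o+k\ell+x)<1,\qquad \big|f(o+k\ell+x)-b-\kappa k-\omega_iD_i(k)\big|\le i\nu\omega_i. \tag{4}$$

The first condition places all these windows inside $[0,Y)$.

The last interval has $r=0$ and $U=0$. Since $\alpha>\pi^+_{\rm on}$, it gives $f=1$ on $[0,\infty)$. Prepend $m+1$ shifts that sum to $\xi+\xi'$. By (3), the invariant holds for $i=0$ with $o=M-\frac12$, $\ell=1$, $\zeta=\frac12$, $b=\frac{1+\delta}2$, $\kappa=\frac1{2M}$, and $Y=2M-1$.

Round $i$ has four steps. Let $f_1,\dots,f_4$ be the slopes after each.

*Step 1 (average).* Prepend a fair shift on $\{a_i\ell,a_i'\ell\}$. For $|k|\le M_i$ and $|x|<\zeta$, the value $f_1(o+k\ell+x)$ lies in $(0,1)$. It is within $(i-1)\nu\omega_{i-1}$ of $b_1+\kappa k+\omega_{i-1}\bar D_i(k)$, where $b_1=b-\kappa(a_i+a_i')/2$. Denote the new cap by $(p,Y)$, so that $1-p=(8M)^{-i}$.

*Step 2 (build a staircase).* Prepend $m$ plateaus at $p$, with fair $r\in\{0,2^j\ell\}$ for $0\le j<m$. Then $f_2=f_1$ before $Y$, and

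$$f_2(y)=p+(1-p)\Pr(\ell\xi\le y-Y),\qquad y\ge Y.$$

The stairs have height $h=(1-p)/M$, and the cap price is now $1-h$.

*Step 3 (overlay).* Prepend a fair shift on $\{0,\,Y+M\ell/2-o\}$. Define

$$x_k=Y+(M/2+k)\ell,\qquad b_3=\tfrac12(b_1+p+hM/2),\qquad \kappa'=\tfrac12(\kappa+h),$$

and $F_k=b_3+\kappa'k+\omega_i\bar D_i(k)$. Since $f_3(x_k+x)=\frac12f_2(x_k+x)+\frac12f_1(o+k\ell+x)$, we get

$$\big|f_3(x_k+x)-F_k-\tfrac h2\mathbb 1_{x\ge0}\big|\le(i-1)\nu\omega_i \tag{5}$$

for $|k|\le M_i$ and $|x|<\zeta$. The cap price is $1-h/2$, and these values of $f_3$ lie in $(0,1-h/2]$.

*Step 4 (compare).* Prepend the ramp $(c,p_i)$ with $c=\zeta/4$. Note that $p_i=1-h/4$. Let $b'=b_3+h/2$ if $Q_i=\exists$, and $b'=b_3$ otherwise. Put

$$\lambda_k=b'+\kappa'k+\omega_i\theta_i,\qquad \zeta'=c\nu\omega_i.$$

The choice of $\delta$ gives

$$\omega_i|\theta_i-\bar D_i(k)|\le\omega_iM\le h/2. \tag{6}$$

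By (5) and (6), $\lambda_k$ is within 1 of a value of $f_3$, so $\lambda_k\in[-1,2]$.

Fix $y=x_k+c\lambda_k+x$ with $|x|<\zeta'$. For every $\lambda\in[0,1]$, the point $y-c\lambda$ is within $3\zeta/4$ of $x_k$. Hence $\lambda\mapsto f_3(y-c\lambda)$ is nonincreasing with values in $(0,1-h/2]$. It crosses the diagonal, possibly at a jump, at some $\lambda^*\in(0,p_i)$. The ramp rule gives $f_4(y)=\lambda^*$.

By (5), this function is within $(i-1)\nu\omega_i$ of the step function $F_k+\frac h2\mathbb 1_{\lambda\le\lambda_k+x/c}$. The step function crosses the diagonal at $\operatorname{median}(F_k,\lambda_k+x/c,F_k+h/2)$. The crossings of two nonincreasing functions differ by at most their uniform distance. Since $|x|/c<\nu\omega_i$,

$$\big|f_4(y)-\operatorname{median}(F_k,\lambda_k,F_k+h/2)\big|\le i\nu\omega_i.$$

By (6), this median is $\min\{\lambda_k,F_k+h/2\}$ for $\exists$ and $\max\{\lambda_k,F_k\}$ for $\forall$. In both cases it equals $b'+\kappa'k+\omega_iD_i(k)$. Thus (4) holds with $o'=x_0+c\lambda_0$, $\ell'=\ell+c\kappa'$, $b'$, $\kappa'$, and $\zeta'$.

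**Reading the answer.** After round $n$, let $\hat\lambda=b+\kappa K+\omega_n\theta_{n+1}$ and $g=2^{-n-1}\omega_n$. We have $n\nu\le2^{-n-1}$. By Lemma 2 and (4), on the window around $o+K\ell$ we get $f-\hat\lambda\ge g$ if $\chi_n(K)=1$, and $f-\hat\lambda\le-g$ otherwise.

Let $\hat\pi\in(0,1)$ be the normalized value of $\pi^+_{\rm off}$. Prepend one more shift on $\{0,Y\}$, where $Y$ comes from the current cap.

- If $\hat\lambda\ge\hat\pi$, give $r=0$ probability $q=\hat\pi/\hat\lambda$, and put $\hat y=o+K\ell$.
- Otherwise, give $r=Y$ probability $q=(1-\hat\pi)/(1-\hat\lambda)$, and put $\hat y=o+K\ell+Y$.

In both cases, for $|x|<\zeta$, the new slope at $\hat y+x$ is $\hat\pi+q\big(f(o+K\ell+x)-\hat\lambda\big)$.

Finally, prepend interval 0 with $r_0=0$ and $U_0=0$, and set $y_0=\hat y$. If $\chi_n(K)=0$, convexity gives $\tau_0\ge\hat y+\zeta$, and idling is optimal. If $\chi_n(K)=1$, then $\tau_0\le\hat y-\zeta$, and idling loses at least $qg\zeta(\pi^+_{\rm on}-\pi^-_{\rm on})$.

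The horizon is $O(nm)$. Each round adds $O(nm)$ bits to $\zeta$, so all numbers have $O(n^2m)$ bits. To restore the limits, scale all energies and utilities by a common factor so that $\hat y+\zeta$ and every $r_t$ are at most $\min\{\bar v,\bar d\}$. Marginal prices are unchanged. The limits do not bind on the range used, because $v\le y$ and the optimal $d$ is at most $r$. ∎

### C. Proof of Proposition 1

Scale energy so that all limits, renewable values, and utility breakpoints are integers. For each $r$, the function $H$ of Appendix B, now restricted to $[0,\bar v]$, is convex with integer breakpoints. Its slopes are rates or utility slopes. By merging and averaging, $C_t=-\bar V_t$ is also convex with integer breakpoints.

For each such slope $\lambda$, store the largest integer $w_{t+1}(\lambda)\le T\bar v$ at which the left slope of $C_{t+1}$ is at most $\lambda$, or 0 if there is none. By the merging rule, it is optimal to take the pieces of $H$ in increasing order of slope, using each while $y-v>w_{t+1}(\lambda)$.

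Given the later tables, $C_{t+1}(y)$ is a sum over scenarios of a probability times a cost, each computable in polynomial time. After clearing denominators, a #P oracle evaluates this sum. Binary search then finds $w_{t+1}(\lambda)$, and we proceed backward in $t$. ∎

### D. Storage operation lemmas

Measure the SoC in deliverable energy: multiply $s$ and $B$ by $\eta_d$, and divide $\beta$ by $\eta_d$. With $\eta=\eta_c\eta_d<1$, an SoC change $\Delta$ then requires $e(\Delta)=\max\{\Delta,\Delta/\eta\}$.

Choose the units of energy and money so that

$$\Lambda:=\min\{B,\underline e,\eta\bar e,\bar v/2\}=2^{n+2}M,\qquad \pi^+=1.$$

The integer $N_B=\lceil B/\Lambda\rceil$ depends only on the household. Put

$$\underline p=\pi^-/\eta,\qquad \gamma=1-\underline p,\qquad \rho=\gamma(1-\eta).$$

By (1), $\underline p<\beta<1$. Hence $\pi^-<\eta$, $\rho>0$, $1-\rho\ge\eta$, and $1-\rho>\underline p$.

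The instance ends with two *closing* intervals. In the first, $r_{T-2}=\Lambda$ with probability $\gamma$ and is 0 otherwise. In the second, $r_{T-1}=-\Lambda$. For real $y$, define

$$C_0(y)=(1-\gamma)y+\gamma\max\{y-\Lambda,\ \eta(y-\Lambda)\}.$$

Its slope is $1-\rho$ below $\Lambda$ and 1 above.

**Lemma 3.** *$\bar V_{T-2}(s,y)\le s-\Lambda-C_0(y)$, with equality if $s=0$ and $0\le y\le2\Lambda$.*

*Proof.* Since $P(z)\ge z$, $e(\Delta)\ge\Delta$, and $\beta<1<\alpha$, we have $\bar V_{T-1}(s,y)\le s-y-\Lambda$. If $s\le\Lambda$ and $y\le\bar v$, the action $v=y$, $\Delta=-s$ attains this bound.

For $\mu\in\{\eta,1\}$, we have $P(z)\ge\mu z$ and $\mu e(\Delta)\ge\Delta$. Given $r_{T-2}=r$, the value is therefore at most

$$s-\Lambda-y+\mu r+(1-\mu)v\le s-\Lambda-\mu(y-r).$$

For $s=0$ and $y\le2\Lambda$, the action $v=\min\{y,r\}$, $\Delta=\eta(r-v)$ attains the smaller of these two bounds. Averaging over $r$ completes the proof. ∎

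The *relaxed problem* stops at time $T-2$ with reward $s-\Lambda-C_0(y)$. It drops the battery's rate limits and the constraint $v\le y$, and it keeps $0\le v\le\bar v$ and $0\le s\le B$. By Lemma 3, the relaxed value of any feasible action is at least its true value. Let $W$ denote a relaxed value function.

**Lemma 4.** *In the relaxed problem the following hold.*

- *(a) Sunny interval. If $r=\bar v+X/\eta$ with surplus $X\ge0$, then $v=\bar v$, $\Delta=\min\{X,B-s\}$ is optimal. It earns $\underline p\,[s+X-B]^+$.*
- *(b) Shift interval. If $s=0$ and $0\le r\le\bar v$, then $v=r$, $\Delta=0$ is optimal.*
- *(c) Transfer interval. If $r=0$, any action $(v,\Delta)$ is no better than the transfer $(u,-u)$, where $u=\min\{v,[\Delta]^-\}$.*
- *(d) Drain. In $N_B$ consecutive intervals with $r=-B/N_B$, it is optimal to set $v=0$ and serve the load from the battery until it is empty. If $W$ is the continuation, the value is $s-B+W(0,y)$.*

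*Proof.* We first show by backward induction that every $W$ has slopes in $[\underline p,1]$ in $s$ and in $[-1,-\eta]$ in $y$. The terminal reward does. The bound in $y$ is preserved because the feasible actions do not depend on $y$.

Now let $s<s'$. An action at $s$ becomes feasible at $s'$ after its SoC increase is cut by some $x\le s'-s$. This saves at least $\underline px$. An action at $s'$ becomes feasible at $s$ after its discharge is cut by some $x\le s'-s$. This costs at most $x$. In both cases the next SoCs differ by $s'-s-x$, so the bound in $s$ is preserved.

Consequently, the gain of $(v,\Delta)$ over a candidate $(v^*,\Delta^*)$ is at most

$$\max\{v-v^*,\eta(v-v^*)\}+\max\{\Delta-\Delta^*,\underline p(\Delta-\Delta^*)\}-\mu\big(v-v^*+e(\Delta)-e(\Delta^*)\big),$$

where $\mu$ is any subgradient of $P$ at the candidate's net consumption $z^*$.

(a) Here $z^*\le0$ and $e(\Delta)-e(\Delta^*)\ge(\Delta-\Delta^*)/\eta$. If $\Delta\le\Delta^*$, then $\mu=\pi^-$ bounds the gain by $(\eta-\pi^-)(v-\bar v)\le0$. If $\Delta>\Delta^*$, then $z^*=0$, and $\mu=\eta$ bounds it by 0.

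(b) Here $z^*=0$ and $\Delta\ge0$. Take $\mu=1$ if $v\ge r$, and $\mu=\eta$ otherwise. The gain is at most $\Delta(1-\mu/\eta)\le0$.

(c) Here $z^*=0$. If $v\ge[\Delta]^-$, then $\mu=1$ gives the bound $[\Delta]^+(1-1/\eta)\le0$. Otherwise $\mu=\pi^-$ gives $(\underline p-\pi^-)(\Delta+u)\le0$.

(d) Suppose a policy gives the EV a total of $x$ and ends at SoC $s'$. It pays at least $x+s'-s+B$, and $W(s',y-x)\le W(0,y)+s'+x$. The stated policy attains the resulting bound. ∎

A *supply block* of width $\ell\le2^n$ consists of $J=N_B+m+2$ sunny intervals followed by a drain. The independent surpluses are:

- $(B-2M\ell)/N_B$, repeated $N_B$ times;
- fair variables on $\{0,2^j\ell\}$, for $0\le j<m$;
- $M\ell$ with probability $q_1$, and otherwise 0;
- $2M\ell$ with probability $q_2$, and otherwise 0.

**Lemma 5.** *A supply block with continuation $W$ has value $G(s)+W(0,y-J\bar v)$, where $G$ is concave. For any top price $p\in[1-\rho/2,1]$, one can choose $q_1,q_2$ so that the right derivative is*

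$$G'(s)=p-\frac{\rho}{2M}\lfloor s/\ell\rfloor,\qquad 0\le s<M\ell.$$

*With $q_1=0$, one can instead make $G'$ equal to any constant $p\in[1-\rho,1]$ on this range.*

*Proof.* Let $S$ be the total surplus. Lemma 4(a) and (d) give the stated value, with

$$G(s)=\mathbb E\big[\min\{B,s+S\}+\underline p\,[s+S-B]^+\big]-B.$$

Thus $G'(s)=\underline p+\gamma\Pr(s+S<B)$. For $s<M\ell$, this probability is $(1-q_2)(1-q_1\lfloor s/\ell\rfloor/M)$. Take $q_2=(1-p)/\gamma$, and either $q_1=\rho/(2(p-\underline p))$ or $q_1=0$. These lie in $[0,1]$ because $1-\rho>\underline p$. ∎

### E. Proof of Theorem 2

Take $\delta=1/M$. We say that the price

$$1-\rho+\rho\Big(\frac{1+\delta}2+\frac{\lambda}{2M}\Big)$$

has *level* $\lambda$. In Lemma 5, every top level in $[0,M/2]$ is allowed, and $G'$ drops by one level every $\ell$ units.

Suppose the part built so far has value function $W$ and contains $J^*$ sunny intervals. The function $C(j)=-W(0,\Lambda+J^*\bar v+j)$ will be convex and linear between integers. Let $\varphi(j)$ be the level of its slope on $[j,j+1]$.

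**Invariant.** After round $i$, we have $\ell=2^i$, known integers $o$ and $0\le x<\ell$, and $b=-\sum_{j\le i}(a_j+a_j')/2$. For integers $|k|\le M_i$,

$$\varphi(o+k\ell+j)\in[b+k-\tfrac12,\ b+k]\quad(0\le j<\ell), \tag{7}$$

$$\varphi(o+k\ell+x)=b+k+\delta D_i(k). \tag{8}$$

We call the $\ell$ units in (7) *cell $k$*.

Before the closing intervals, place $m+1$ shift intervals that sum to $\xi+\xi'$. By Lemma 4(b), the slope on $[j,j+1]$ becomes $1-\rho+\rho\Pr(\xi+\xi'\le j)$. By (3), the invariant holds for $i=0$ with $o=M-1$ and $x=0$.

*Averaging in round $i$.* Here $\ell=2^{i-1}$. Prepend a fair shift on $\{a_i\ell,a_i'\ell\}$, and lower $b$ by $(a_i+a_i')/2$. Then (7) holds for $|k|\le M_i+1$, and so does (8) with $\bar D_i$ in place of $D_i$.

*Comparison in round $i$.* Prepend a supply block of width $\ell$ with top level $b+M/2-1+\delta\theta_i\in[0,M/2]$. The first $M\ell$ units of stored energy then have levels $b+k+\delta\theta_i$ for $-M/2\le k<M/2$, each repeated $\ell$ times.

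Next prepend a transfer interval, and then a sunny interval with surplus $M\ell$. By Lemmas 4 and 5,

$$C_{\rm new}(j)=\min_{0\le u\le M\ell}\big\{-G(M\ell-u)+C(j-u)\big\}.$$

So $\varphi_{\rm new}$ merges $\varphi$ with the battery's levels.

Fix $|k|\le M_i$. Cell $k$ and the $\ell$ battery units with index $k$ have levels in $[b+k-\frac12,b+k]$. By (7) for $k\pm1$ and monotonicity, no other unit of either list does. These $2\ell$ units therefore form one consecutive block of the merged list. It starts at

$$o+k\ell+(k+M/2)\ell=(o+M\ell/2)+k\cdot2\ell.$$

When sorted numbers $c_0\le\dots\le c_{\ell-1}$ are merged with $\ell$ copies of a number $c$, position $x$ holds $\min\{c_x,c\}$ and position $\ell+x$ holds $\max\{c_x,c\}$. Keep $x$ if $Q_i=\exists$, and replace it by $x+\ell$ otherwise. The invariant then holds with offset $o+M\ell/2$ and width $2\ell$.

**The first decision.** After round $n$, we have $\ell=2^n$ and $o=2^{n-1}M+M/2-1$. Prepend one more supply block of width $\ell$, with top level $b+M/2-1+\delta\theta_{n+1}$. Then prepend interval 0, with $r_0=0$. For $|K|\le M_n$, define

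$$s^K=(M/2-K)\ell,\qquad y^K=\Lambda+J^*\bar v+o+K\ell+x+1.$$

At this state, the relaxed value of a transfer is concave in $u$. The first unit leaving the battery has level $b+K+\delta\theta_{n+1}$. The first unit of demand that it removes has level $b+K+\delta D_n(K)$. By Lemma 2, the slope on $0\le u\le1$ is $g$ if $\chi_n(K)=1$ and $-g$ otherwise, where

$$g=\rho\,2^{-n-1}M^{-2}.$$

**The relaxation is exact.** Take $s_0\le2^nM$ and $y_0=\Lambda+J^*\bar v+j$ with $0\le j\le\Lambda$. This includes every $(s^K,y^K)$. Start with any transfer and then follow Lemma 4.

Every surplus, shift, transfer, and drain load is at most $\Lambda$, so all rate limits hold. The shifts and transfers total at most

$$2M+2^{n-1}A+2^{n+1}M\le\Lambda.$$

Hence $y_{T-2}\in[0,2\Lambda]$, which also shows that $v_t\le y_t$ throughout. Moreover $s_{T-2}=0$. By Lemma 3, every initial transfer has the same true and relaxed value. By Lemma 4(c), no other action beats its associated transfer.

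With $u=\min\{v_0,[\Delta_0]^-\}$, the true problem at $(s^K,y^K)$ therefore behaves as follows.

- If $\chi_n(K)=0$, idling is optimal, and every action loses at least $gu$.
- If $\chi_n(K)=1$, every action with $u\le1$ loses at least $g(1-u)$.

The horizon is $O(nm)$, and all numbers have polynomial length. The only negative $r_t$ are deterministic. Taking $\epsilon=g/2$, which is $2^{-O(n+m)}$ in the original units, and applying Lemma 1 completes the proof. ∎

### F. Proof of Theorem 3

(1) Use the game that consists of the dummy move alone, with $m$ arbitrarily large. Then $n=1$, $T=O(m)$, $\ell=2$, and $x=1$. The states $(s^K,y^K)$ for $1\le K\le M_1$ are collinear. Idling is optimal at each, since $\chi_1(K)=0$.

Consider the midpoint $(s^K-1,y^K+1)$ of two consecutive states. Its top battery unit has level at most $b+K$. Its last unit of demand lies in cell $K+1$ and has level at least $b+K+\frac12$. So idling is not optimal there. This gives at least $M_1=M/2-2=2^{\Omega(T)}$ components.

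(2) Apply the construction to $\Gamma_N$. The instance depends only on $N$, and the formula enters only through $(s^K,y^K)$. An action with loss below $g/2$ has $u>1/2$ exactly when the formula is true. This accuracy and these states need only $L=\mathrm{poly}(N)$ bits. Compilability thus gives polynomial-size circuits for a PSPACE-complete problem.

Conversely, by Proposition 2(1), each bit of an action with loss at most $2^{-L}$ is computable in polynomial space. If PSPACE ⊆ P/poly, these bits have polynomial-size circuits. ∎

### G. Proof of Theorem 4

Modify the supply block that follows interval 0. Take $q_1=0$ and the constant level $b+K+\delta\theta_{n+1}$, whose price lies in $[1-\rho,1]$. Start at $s_0=1$ and $y_0=y^K$.

A transfer again has slope $\pm g$. If $\chi_n(K)=1$, emptying the battery into the EV is optimal. If $\chi_n(K)=0$, every action with $\Delta=-1$ is suboptimal. Indeed, it loses at least $g\min\{v,1\}$ when $v>0$. When $v=0$, it sells for $\pi^-$ a unit worth at least $1-\rho>\pi^-$. It remains to show that the myopic policy always chooses $\Delta=-1$.

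In the myopic continuation, the SoC is held at 1. Call $\min\{v_t,[z_t]^+\}$ the *purchased* part of $v_t$. The rest is at most $\min\{[r_t]^+,\bar v\}+1$. On every sample path, the unpurchased charge thus totals at most

$$J^*\bar v+\Lambda+2M-1+2^{n-1}A+T.$$

Since $A\le M/4$, this is at most $y_0-1$ whenever $T\le(\frac38 2^n-\frac32)M$. As $T=O(nm)$, this holds once $n$ exceeds a constant that depends on the household. Dummy moves ensure that it does.

Let $y_0-1\le y'<y\le y_0$. Starting from $y'$, copy the optimal myopic continuation for $y$, but omit its first $y-y'$ purchased units. The bound above shows that the total charge never exceeds $y'$, so this is feasible. Each omitted unit saves 1. If fewer than $y-y'$ units are purchased, each remaining unit saves the penalty $\alpha>1$. Therefore

$$\bar V^M_1(1,y')-\bar V^M_1(1,y)\ge y-y'. \tag{9}$$

Now take any action at time 0 with $\Delta>-1$. If $z_0>0$, lowering $\Delta$ slightly improves (2), because $\beta<1$. If $z_0\le0$, then $v\le-\Delta<1$. By (9), raising $v$ and the discharge by a small $x$ improves (2) by at least $(1-\beta)x$.

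Thus every myopic action has $\Delta=-1$. This operation is part of an optimal action exactly when $\chi_n(K)=1$. ∎

### H. Proof of Proposition 2

(1) After maximizing over $\mathbf d$, the stage reward is Lipschitz in $(v,\Delta)$, with a constant that depends only on the household. It is computable in polynomial time by convex quadratic programming.

An action feasible at one state becomes feasible at another after $v$ and $\Delta$ are truncated toward zero. Each truncation reduces the gap between the next states by the amount truncated. By induction, $\bar V_t$ is Lipschitz with a constant independent of $t$.

Restrict $v$ and $\Delta$ to multiples of $h$. Rounding toward zero preserves feasibility and costs $O(h)$ per interval, as does rounding computed values to multiples of $h$. So $h=\Theta(\epsilon/T)$ suffices.

There are $O((T/h)^2)$ reachable states and $O(h^{-2})$ actions, and tabulating the DP gives the time bound. Depth-first evaluation stores only $T$ frames of polynomially many bits, which gives the space bound.

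(2) Take a 3-CNF formula with $N$ clauses. In Lemma 1, make every variable existential and keep only the digits of the formula's own clauses. Then $n,m=O(N)$, and Appendix E gives an instance of polynomial length with $\epsilon=2^{-O(N)}$. The supposed algorithm would decide satisfiability in time $2^{o(N)}$. By [19], the exponential time hypothesis excludes this running time when $N$ counts clauses. ∎
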